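# Estimation of Strongly Mixing Processes by Variable Length Markov Chains, without a Mixing Rate

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Consider a non-constant stationary process on a finite alphabet, and assume only that it is strongly mixing. We prove that the relative frequencies from $n$ observations converge to the true probabilities in mean total variation, simultaneously over all context trees with at most $m_n=o(n)$ leaves, whatever their depth. It follows that the Context algorithm, without truncation and with any cut-off satisfying $K_n\to\infty$ and $K_n=o(n)$, estimates the transition probabilities given the infinite past consistently in $L_1(P)$. No mixing rate, continuity or lower bound on probabilities is needed. The proof shows that typical long words do not occur in clusters. This also gives the Poisson law for their occurrences and the standard exponential law for their hitting and return times. Strong mixing cannot be replaced by ergodicity: for each such cut-off sequence, the algorithm is inconsistent for a generic binary stationary coding of an i.i.d. sequence.

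*Key words:* Context algorithm, context tree, Poisson approximation, return time, sieve, strong mixing, uniform law of large numbers.

*Running Heading:* VLMC's without a mixing rate

## 1 Introduction

A variable length Markov chain (VLMC) predicts the next symbol of a categorical series from a stretch of the past whose length depends on the past itself. The Context algorithm of Rissanen (1983) selects these stretches from the data and attaches relative frequencies to them. It finds the right model when the data come from a VLMC of finite order (Weinberger *et al.*, 1995; Bühlmann & Wyner, 1999).

Ferrari & Wyner (2003) proposed to use the algorithm as a sieve for processes of infinite memory. They proved consistency of a truncated fit under geometric strong mixing, continuity of the transition probabilities, and lower bounds on the probabilities of the states and on the differences between neighbouring transition laws. These bounds allow fewer than $n^{1/2}$ states and are hard to verify even in simple models. What one wants from a sieve is a guarantee under a purely qualitative assumption.

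We show that strong mixing is such an assumption. Theorem 1 states that every strongly mixing process can be estimated on all state spaces of size $o(n)$ at once. This is the size familiar from histograms for independent data. Theorem 2 deduces that the unrestricted Context algorithm is consistent. Theorem 3 gives Poisson and exponential limit laws for typical words. Theorem 4 shows that consistency fails if strong mixing is replaced by ergodicity, or even by the Bernoulli property.

The closest predecessor of Theorem 1 is due to Marton & Shields (1994). They estimate the law of blocks of a fixed length, with at most $n^{1-\varepsilon}$ typical values, under the stronger condition of absolute regularity ($\beta$-mixing). The closest predecessor of Theorem 3 is due to Abadi & Saussol (2016), and requires a polynomial mixing rate. Section 4 gives a fuller comparison.

The difficulty is that a state may have probability barely larger than $1/n$, while strong mixing controls covariances only up to an additive error that may vanish arbitrarily slowly. Covariance bounds therefore leave open that the visits to each state arrive in large clusters, in which case the sample would miss most states. We exclude this by combining mixing with entropy. Mixing implies that, on a set of times of density close to one, a cluster can grow only very slowly with the length of the observation window. A slowly growing cluster gives a short list of candidates for the next symbols, and positive entropy makes it unlikely that the list is right. Iterating this argument over scales rules out early repetitions.

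Section 2 fixes the notation and Section 3 describes the algorithm. The results are stated in Section 4 and proved in the Appendix.

## 2 Variable length Markov chains

### 2.1 Definition

Let $\{X_t:t\in\mathbb Z\}$ be a stationary process with law $P$ and values in a finite set $\mathcal X$. Words are written in time order, $x_a^b=x_a\cdots x_b$. A word $w$ *ends at* $t$ if $X_{t-|w|+1}^t=w$, and $P(w)$ is the probability of this event. Put $P(x|w)=P(wx)/P(w)$. For a past $y=y_{-\infty}^0$, the transition probability
$$P(x|y)=\lim_{k\to\infty}P(x|y_{-k+1}^0)$$
exists for almost every $y$, by martingale convergence. We do not assume that it is continuous in $y$.

**Definition 1**
A *context function* $c$ assigns to each past $y$ a suffix $c(y)$ of $y$. The process is a *VLMC* if $P(\cdot|y)=P(\cdot|c(y))$ almost surely for a context function of bounded length.

### 2.2 Tree representation

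Words form a tree rooted at the empty word. The *parent* of a word is obtained by deleting its oldest symbol.

**Definition 2**
A set $\tau$ of words is *suffix-free* if none of its elements is a proper suffix of another.

At most one word of a suffix-free set ends at any given time. The leaves of a context tree form a suffix-free set. A state obtained by lumping is a union of leaves of the completed tree, and lumping cannot increase a total variation distance. It is therefore enough to study suffix-free sets.

## 3 The Context algorithm

We observe $X_1^n$. Let $N(w,x)$ be the number of occurrences of $wx$ in the sample, and put
$$N(w)=\sum_{x\in\mathcal X}N(w,x),\qquad \widehat P(wx)=\frac{N(w,x)}n,\qquad \widehat P(x|w)=\frac{N(w,x)}{N(w)}.$$
If $N(w)=0$, then $\widehat P(\cdot|w)$ is an arbitrary probability vector. For a word $u$ with parent $w$, define
$$\Delta(u)=N(u)\sum_{x\in\mathcal X}\widehat P(x|u)\ln\frac{\widehat P(x|u)}{\widehat P(x|w)}.$$

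**Step 1.** Start from the tree of all words $u$ with $N(u)\ge2$.

**Step 2.** Remove every leaf $u$, other than the root, for which $\Delta(u)<K_n$.

**Step 3.** Repeat Step 2 until the tree stops changing. Let $\widehat c_n(y)$ be the longest suffix of $y$ in the final tree, and estimate $P(\cdot|y)$ by $\widehat P(\cdot|\widehat c_n(y))$.

Call $u$ *significant* if $N(u)\ge2$ and $\Delta(u)\ge K_n$. The final tree consists of the root and all suffixes of significant words. Since $N(u,x)\le N(w,x)$, we have $\Delta(u)\le N(u)\ln(N(w)/N(u))\le N(w)$. Hence
$$N(v)\ge K_n\quad\text{for every proper suffix $v$ of a significant word.}\tag{1}$$

*Remark 1.* This is the version of Ferrari & Wyner (2003), including their rule that a past which leaves the tree at an inner node receives the estimate of that node. They also count a possible occurrence of $u$ at the very end of the sample, which makes no difference below. Their cut-off is $K_n\sim C\ln n$ with $C>2|\mathcal X|+3$.

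## 4 Consistency

**Definition 3**
The strong mixing coefficients are
$$\alpha(k)=\sup\big\{|\mathbb P[A\cap B]-\mathbb P[A]\mathbb P[B]|:\ A\in\sigma(X_{-\infty}^0),\ B\in\sigma(X_k^\infty)\big\}.$$

**Assumption 1.** The process is stationary, $X_0$ is not almost surely constant, and $\alpha(k)\to0$.

We measure the error of the fitted chain by
$$L_n=\int\big\|\widehat P(\cdot|\widehat c_n(y))-P(\cdot|y)\big\|_1\,P(dy).$$
This is its mean error on an independent realization of the process. It also bounds the amount by which the error rate of the plug-in predictor exceeds the Bayes error rate.

Earlier results for infinite memory mainly concern the tree. Csiszár & Talata (2006) recover each fixed level of it for stationary ergodic processes, using penalized likelihood. Garivier & Leonardi (2011) bound the probability of overestimation without mixing assumptions. Such results do not control the estimates at the deep leaves of the fitted tree. For transition probabilities, Oliveira (2015) gives a different estimator that is consistent at almost every past, for ergodic processes with almost surely continuous transitions. Belloni & Oliveira (2017) obtain oracle inequalities, with rates under $\beta$-mixing. Our first theorem applies to any procedure that estimates by relative frequencies, however it selects its $o(n)$ states.

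**Theorem 1**
*Under Assumption 1, let $m_n=o(n)$. With the suprema taken over all suffix-free sets $\tau$ of at most $m_n$ words, non-empty in (i),*

*(i)* $\displaystyle\mathbb E\Big[\sup_\tau\sum_{w\in\tau}|\widehat P(w)-P(w)|\Big]\longrightarrow0$,

*(ii)* $\displaystyle\mathbb E\Big[\sup_\tau\sum_{w\in\tau}P(w)\,\|\widehat P(\cdot|w)-P(\cdot|w)\|_1\Big]\longrightarrow0$.

**Theorem 2**
*Under Assumption 1, if $K_n\to\infty$ and $K_n=o(n)$, then $\mathbb E[L_n]\to0$.*

For a word $v$, let $T(v)$ be the first time $t\ge1$ at which $v$ ends.

**Theorem 3**
*Under Assumption 1, there are sets $\mathcal T_k\subset\mathcal X^k$ with $P(\mathcal T_k)\to1$ such that, for every choice of $v_k\in\mathcal T_k$:*

*(i) for each $s>0$, the number of times in $[1,s/P(v_k)]$ at which $v_k$ ends converges in law to the Poisson distribution with mean $s$;*

*(ii) $P(v_k)T(v_k)$ converges in law to the exponential distribution with mean one, both unconditionally and given that $v_k$ ends at $0$.*

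A *B-process* is a stationary coding of an i.i.d. sequence. Such processes are ergodic, are mixing in the sense of ergodic theory, and have trivial tail $\sigma$-fields. Ornstein's distance $\bar d$ between two stationary processes is the smallest value of $\mathbb P[X_0\ne X_0']$ over their stationary couplings.

**Theorem 4**
*Let $\mathcal X=\{0,1\}$, $K_n\to\infty$ and $K_n=o(n)$. In the space of B-processes with the metric $\bar d$, there is a dense $G_\delta$ set on which*
$$\limsup_{n\to\infty}\mathbb E[L_n]\ge2\,\mathbb P[X_0=0].$$
*In particular, there are B-processes for which this upper limit is arbitrarily close to the largest possible value, $2$.*

*Example 1.* Any non-constant finite quantization of a stationary strongly mixing real series satisfies Assumption 1. This covers the clipped threshold autoregression of Ferrari & Wyner (2003, Example 2), for which their remaining conditions were left unverified.

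*Example 2.* A stationary Gaussian sequence with a continuous, strictly positive spectral density is strongly mixing (Kolmogorov & Rozanov, 1960). Theorems 1–3 thus apply to the signs of such a centred sequence, with no further smoothness of the spectral density.

*Remark 2.* Let $h$ be the entropy rate in bits and let $k_n=\lfloor(\log_2n)/(h+\varepsilon)\rfloor$. Applying Theorem 1 to the typical words of length $k_n$ shows that the empirical law of $k_n$-blocks is consistent in total variation. This extends the result of Marton & Shields (1994) to strong mixing, with convergence in mean in place of almost sure convergence.

*Remark 3.* Abadi & Saussol (2011) proved that under strong mixing $T(v)$ is approximately exponential with parameter $\lambda(v)P(v)$, where the factor $\lambda(v)$ accounts for clustering. Abadi & Saussol (2016) showed that $\lambda\to1$ along almost every sequence when the mixing rate is polynomial. Theorem 3 identifies the parameter without any rate, for a set of words of probability tending to one. It also implies that the waiting time $T$ for an independently drawn $k$-block satisfies $k^{-1}\log_2T\to h$ in probability. This is the problem of Wyner & Ziv (1989). Shields (1993) proved that limit under absolute regularity and showed that it can fail for B-processes.

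*Remark 4.* Our errors are weighted by $P$. We do not claim the unweighted maximum over states, or the exact recovery of a growing tree, that Ferrari & Wyner (2003) obtain from their lower bounds. Also, Theorem 4 concerns the chain fitted by the Context algorithm. It does not conflict with universal forecasting schemes such as that of Ornstein (1978), which learn from the past $y$ itself.

## 5 Conclusions

Strong mixing alone justifies the VLMC sieve as an estimator of state and transition probabilities. The number of states may be any $o(n)$, their depth is unrestricted, and they may be chosen from the data. The Context algorithm needs no truncation, and its cut-off need not be adapted to the dependence. For general ergodic processes the conclusion is false. We leave open whether the convergence in Theorems 1 and 2 holds almost surely.

## Appendix

Logarithms are to base 2, and $\iota(w)=-\log P(w)$. An event *occurs at $t$* if it holds for the process shifted by $t$. Assumption 1 is in force until the proof of Theorem 4.

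The process is ergodic and its entropy rate $h$ is positive. Indeed, if $h=0$, then $X_0$ is a function of $X_{-\infty}^{-k}$ for every $k$, and strong mixing makes it constant. Put
$$I_t=\sup_{k\ge0}\big(-\log P(X_t|X_{t-k}^{t-1})\big),\qquad \bar I_t=\sup_{k\ge0}\Big(-\log\frac{P(X_t^{t+k})}{P(X_{t+1}^{t+k})}\Big).$$
Both variables are integrable (Chung, 1961).

We shall use the following consequence of stationarity. If $\phi(s,t)\ge0$ are random variables that commute with the shift, then
$$\mathbb E\sum_s\phi(s,0)=\mathbb E\sum_t\phi(0,t).\tag{2}$$
In particular, let $t\mapsto t'$ be an injective, partially defined random map that commutes with the shift. Then the probability that $0'$ is defined and an event $A$ occurs at $0'$ is at most $\mathbb P[A]$.

**Proof of Theorem 1.** For $j>0$, let $V_j(t)$ be the shortest word ending at $t$ whose probability is at most $2^{-j}$. Its possible values form a suffix-free set $\mathcal V_j$ of total probability one. As $j\to\infty$, we have $|V_j(0)|\to\infty$ almost surely, and the Shannon–McMillan theorem gives
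$$\mathbb P\big[|V_j(0)|>j^2\big]\to0.\tag{3}$$
We prove a law of large numbers on $\mathcal V_j$ in four lemmas. The first says that $P(V_j)$ is rarely much smaller than $2^{-j}$.

**Lemma 1**
*For every $\varepsilon>0$ there is $u$ such that $\mathbb P[\iota(V_j(0))>j+u]\le\varepsilon$ for all large $j$.*

*Proof.* Since $h>0$, the ergodic theorem and martingale convergence give $b<k_0$ such that, with probability at least $1-\varepsilon/3$,
$$P(X_{t-k+1}^t)\le\tfrac12P(X_{t-k+1}^{t-b})\quad\text{for all }k\ge k_0.$$
Call $t$ *informative* if this holds and $|V_j(t)|>k_0$. For large $j$ this has probability at least $1-\varepsilon/2$. Let $s(t)=t-|V_j(t)|+1$.

Suppose that $t_1<\dots<t_q$ are informative, are at least $b$ apart, and have the same value $s(t_i)=s$. By minimality of $V_j(t_q)$,
$$2^{-j}<P(X_{s+1}^{t_q})\le2^{-(q-1)}P(X_{s+1}^{t_1})\le2^{-(q-1)+\bar I_s}P(X_s^{t_1})\le2^{-(q-1)+\bar I_s-j}.$$
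Hence at most $b(1+\bar I_s)$ informative times have $s(t)=s$. By (2),
$$\mathbb P[0\text{ is informative},\ \bar I_{s(0)}>u]\le b\,\mathbb E\big[(1+\bar I_0)1_{\{\bar I_0>u\}}\big],$$
which is at most $\varepsilon/2$ for large $u$. Finally, $\iota(V_j(0))\le j+\bar I_{s(0)}$. ∎

The next lemma bounds the growth of clusters. Its essential feature is that a single event $G$, determined by the past, serves for all scales and all rare events. The doubling argument is classical under $\rho$-mixing (Ibragimov, 1975). We insert random weights to make it work under strong mixing.

**Lemma 2**
*For every $\varepsilon\in(0,1]$ there are $n_0$ and $G\in\sigma(X_{-\infty}^0)$, with $\mathbb P[G]\ge1-\varepsilon$, for which the following holds. Let $A\in\sigma(X_{-k+1}^0)$. Let $\ell'\ge4(k+n_0)$ and $R\ge0$ be integers, put $\ell=2^R\ell'$, and suppose that $\ell\,\mathbb P[A]\le1$. Let $M$ be the largest size of a set of times in $[1,\ell]$, pairwise at least $\ell'$ apart, at which both $A$ and $G$ occur. Then*
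$$\mathbb E[M^2]\le192\cdot2^{\varepsilon R}\,\ell\,\mathbb P[A].$$

*Proof.* Define $\theta,\delta>0$ by $1+3\theta=\theta^{-4\delta}=2^{\varepsilon/2}$, and put $\gamma=\min(\theta,\varepsilon\delta\theta^2)<1/2$.

We use Theorem 2.2 of Bradley (2005). It states that strong mixing provides $n_0$ and an event $H\in\sigma(X_{-\infty}^0)$ with $\mathbb P[H]\ge1-\gamma$ such that, under $\mathbb P[\,\cdot\,|H]$, the maximal correlation between $\sigma(X_{-\infty}^0)$ and $\sigma(X_{n_0}^\infty)$ is at most $\gamma$. For non-negative $f_1,f_2$ measurable with respect to these two $\sigma$-fields, it follows that
$$\mathbb E[1_Hf_1f_2]\le2\,\mathbb E f_1\,\mathbb E f_2+\theta\|f_1\|_2\|f_2\|_2.$$

Let $H_m=\{\mathbb P[H^c|X_{-m+1}^0]\le\theta^2\}$. Let $\omega_m=1$ on $H_m$ and $\omega_m=\theta$ elsewhere. If $f_1$ depends only on $X_{-m+1}^0$, then $\|1_{H_m}1_{H^c}f_1\|_2\le\theta\|f_1\|_2$. Since $\omega_m\le\theta+1_H+1_{H_m}1_{H^c}$, we obtain
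$$\mathbb E[\omega_mf_1f_2]\le2\,\mathbb E f_1\,\mathbb E f_2+3\theta\|f_1\|_2\|f_2\|_2.\tag{4}$$

Write $\omega_m(c)$ for $\omega_m$ shifted to time $c$. Call $c$ *bad* if $\omega_m(c)=\theta$ for some $m$. By Doob's inequality, this has probability at most $\gamma/\theta^2$. Let $G$ be the event that, for every $m\ge1$, at most $\delta m$ of the times $-1,\dots,-m$ are bad. The maximal ergodic theorem gives $\mathbb P[G^c]\le\gamma/(\theta^2\delta)\le\varepsilon$.

We may assume that $\mathbb P[A]>0$. Put $d_i=2^i\ell'$. Let $S_0(c)$ be the indicator that $A$ occurs at some time in $[c+k+n_0,c+\ell']$, and define
$$S_{i+1}(c)=S_i(c)+\omega_{d_i-n_0}(c+d_i)\,S_i(c+d_i).$$
By induction, $S_i(c)$ depends only on $X_{c+n_0+1}^{c+d_i}$ and has mean at most $\mu_i=d_i\mathbb P[A]$. Let $e_i=\mathbb E[S_i(c)^2]$. Then $e_0\le\mu_0$, and (4) gives
$$e_{i+1}\le2(1+3\theta)e_i+4\mu_i^2.$$
Divide by $\mu_{i+1}=2\mu_i$ and iterate. Since $\sum_{i<R}\mu_i\le\mu_R\le1$,
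$$e_R\le3(1+3\theta)^R\,\ell\,\mathbb P[A].\tag{5}$$

Now fix the realization and a set of $M$ times as in the statement. Choose $c$ uniformly from $\{-\ell+1,\dots,0\}$. The intervals $(c,c+\ell]$ and $(c+\ell,c+2\ell]$ cover $[1,\ell]$. Subdivide them dyadically down to length $\ell'$. The $M$ times lie in different intervals of length $\ell'$.

Let $t$ be one of these times, and let $(c_i,c_i+d_i]$ be the interval of length $d_i$ containing it. Then $t-c_i$ is uniform on $\{1,\dots,d_i\}$. As $G$ occurs at $t$, the time $c_i$ is bad with probability at most $\delta$. Thus, with probability at least $1/2$, at most $2\delta R$ of the indices $i<R$ have $c_i$ bad. Also, $t-c_0\ge k+n_0$ with probability at least $3/4$. When both hold, the interval of length $\ell'$ containing $t$ contributes at least $\theta^{2\delta R}$ to $S_R(c)+S_R(c+\ell)$. Therefore
$$M\le4\theta^{-2\delta R}\,\frac1\ell\sum_{c=-\ell+1}^0\big(S_R(c)+S_R(c+\ell)\big).$$
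Minkowski's inequality gives $\mathbb E[M^2]\le64\,\theta^{-4\delta R}e_R$, and (5) finishes the proof. ∎

We can now exclude early repetitions. That a repetition allows one to guess symbols from the past is the idea behind the classical lower bounds on recurrence times (Ornstein & Weiss, 1993; Kontoyiannis, 1998). For general ergodic processes those bounds lose a factor $2^{o(k)}$ for words of length $k$. The recursion below reduces the loss to a constant.

**Lemma 3**
*Let $U(t)$ be either $V_j(t)$ (case A) or $X_{t-k+1}^t$ (case B). For every $\varepsilon>0$ there is $\eta>0$ such that, for all large $j$, respectively $k$,*
$$\mathbb P\big[U(t)=U(0)\text{ for some }t\text{ with }-\eta/P(U(0))\le t<0\big]\le\varepsilon.$$

*Proof.* We prove the bound with $9\varepsilon$ in place of $\varepsilon$. In case B, put $j=\lceil2hk/3\rceil$. Fix an integer $B>\mathbb E I_0\ge h$. Take $G$ and $n_0$ from Lemma 2, applied with $\varepsilon_0=\min(\varepsilon,h/(96B))$. Let $r_i=2^ir_0$, where the integer $r_0$ is chosen large, independently of $j$.

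*Good times.* The $i$th *block* of $t$ is the word
$$\beta_i(t)=X_{t-r_{i+1}+1}^{t-r_i},$$
which has length $r_i$. Call $t$ *good* if the following four conditions hold.

(a) $G$ occurs at $t$.

(b) $|U(t)|\le j^2$ and $j\le\iota(U(t))\le2j$. In case A, also $\iota(U(t))\le j+Br_0$.

(c) The sum of the $I_s$ over $(t-r_0,t]$ is at most $Br_0$. For every $i\ge0$, their sum over $(t-r_{i+1},t-r_i]$ is at most $Br_i$.

(d) For every $i\ge0$, the conditional probability of the word $\beta_i(t)$ given $X_{-\infty}^{t-r_{i+1}}$ is at most $2^{-hr_i/2}$.

Whether $t$ is good is determined by $X_{-\infty}^t$. For large $r_0$ and then large $j$, each condition fails with probability at most $\varepsilon$. For (b) this follows from the Shannon–McMillan theorem and Lemma 1. For (c) and (d) it follows from the ergodic theorem.

*Shortened words.* Let $i^*$ be the first index with $4Br_{i^*}\ge j$. For large $j$ we have $i^*\ge1$, and hence $Br_{i^*+1}<j$. For $i\le i^*+1$, define
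$$W_i(t)=V_{j-Br_i}(t-r_i)\quad\text{(case A)},\qquad W_i(t)=X_{t-k+1}^{t-r_i}\quad\text{(case B)}.$$
In both cases $W_i(t)$ is determined by $X_{-\infty}^{t-r_i}$, and its possible values form a suffix-free set.

At good times, $U(t)$ determines $W_0(t)$. Moreover, for $i\le i^*$, the word $W_i(t)$ ends with $\beta_i(t)$ and determines $W_{i+1}(t)$. In case B this is clear, as $r_{i^*+1}<j/B<k$. In case A, deleting up to $r_i$ final symbols of $W_i(t)$ lowers $\iota$ by at most $Br_i$, by (c). What remains has $\iota\ge j-Br_{i+1}>0$, so it is non-empty. After deleting all $r_i$ symbols, we obtain $W_{i+1}(t)$ as the shortest suffix with $\iota\ge j-Br_{i+1}$. The passage from $U$ to $W_0$ is the same.

At good times each $W_i$ is a subword of $U$, and (b) and (c) give
$$\iota(W_i)\ge j-Br_i,\qquad\iota(U)-2Br_i\le\iota(W_i)\le\iota(U).\tag{6}$$

*The recursion.* Put
$$\ell_i(w)=2^{\lceil\max(\iota(w)-8Br_i,\ \sqrt j)\rceil}.$$
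Call a good time $t$ *$i$-repeated* if some good $t'\in[t-\ell_i(W_i(t)),t)$ has $W_i(t')=W_i(t)$. Call the other good times *$i$-fresh*. Let $q_i$ be the probability that $0$ is $i$-repeated. We claim that, for large $j$,
$$q_i\le2q_{i+1}+769\cdot2^{-hr_i/8}\quad(i<i^*),\qquad q_{i^*}\le2^{-hr_{i^*}/8}.\tag{7}$$

Let $i<i^*$. For a word $v$, put $\bar\ell(v)=2^{\lceil\max(\iota(v)-4Br_i,\ \sqrt j)\rceil}$. By (6), $\ell_i(W_i)\le\bar\ell(W_{i+1})$ at good times. With $v=W_{i+1}(0)$, define
$$\mathcal C=\big\{t\in[-\bar\ell(v),-r_{i+1}]:\ t\text{ is $(i+1)$-fresh and }W_{i+1}(t)=v\big\}.$$
This set, and the blocks $\beta_i(t)$ of its elements, are determined by $X_{-\infty}^{-r_{i+1}}$.

Suppose that $0$ is $i$-repeated, and let $0'$ be the latest good time before $0$ with the same value of $W_i$. This defines an injective map. By (2), the probability that $0$ or $0'$ is $(i+1)$-repeated is at most $2q_{i+1}$.

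Otherwise both times are $(i+1)$-fresh, and they have the same value $v$ of $W_{i+1}$. Their distance exceeds $\ell_{i+1}(v)\ge2^{\sqrt j}\ge r_{i+1}$. Hence $0'\in\mathcal C$ and $\beta_i(0)=\beta_i(0')$. We split this event according to whether $|\mathcal C|$ exceeds $x=2^{hr_i/4}$.

If $|\mathcal C|\le x$, then $\beta_i(0)$ belongs to a list of at most $x$ words that is determined by $X_{-\infty}^{-r_{i+1}}$. Conditioning on this past and using (d), we bound the probability of this part by
$$x\,2^{-hr_i/2}=2^{-hr_i/4}.\tag{8}$$

For the other part, fix a value $v$ that $W_{i+1}$ can take at a good time. Let $M_v$ be the number of $(i+1)$-fresh times in $[1,2\bar\ell(v)]$ with $W_{i+1}=v$. Averaging over the times in $(\bar\ell(v),2\bar\ell(v)]$ gives
$$\mathbb P\big[0\text{ is $(i+1)$-fresh},\ W_{i+1}(0)=v,\ |\mathcal C|>x\big]\le\frac{\mathbb E[M_v1_{\{M_v>x\}}]}{\bar\ell(v)}\le\frac{\mathbb E[M_v^2]}{x\,\bar\ell(v)}.\tag{9}$$
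The times counted by $M_v$ are more than $\ell_{i+1}(v)$ apart. We apply Lemma 2 with
$$A=\{v\text{ ends at }-r_{i+1}\},\qquad\ell'=\ell_{i+1}(v),\qquad\ell=2\bar\ell(v).$$
By (b), $A$ depends only on the last $j^2$ symbols, and $\ell'\ge2^{\sqrt j}\ge4(j^2+n_0)$. By (6), $\iota(v)>j/2$, so that
$$\ell P(v)\le4\max\big(2^{-4Br_i},2^{\sqrt j-j/2}\big)\le1.$$
Finally, $R\le1+12Br_i$. The lemma yields $\mathbb E[M_v^2]\le768\cdot2^{hr_i/8}\,\bar\ell(v)P(v)$. Since $\sum_vP(v)\le1$, the sum of (9) over $v$ is at most $768\cdot2^{-hr_i/8}$. Together with (8), this proves the first part of (7).

At good times, $\ell_{i^*}(W_{i^*})=2^{\lceil\sqrt j\rceil}$. For a fixed $t<0$, the equation $\beta_{i^*}(0)=\beta_{i^*}(t)$ determines $\beta_{i^*}(0)$ from the symbols preceding it, even when the two blocks overlap. By (d), $q_{i^*}\le2^{\sqrt j+1-hr_{i^*}/2}$. As $r_{i^*}\ge j/(4B)$, the second part of (7) follows.

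*Conclusion.* Iterating (7) gives
$$q_0\le769\sum_{i\ge0}2^i\,2^{-h2^ir_0/8}\le\varepsilon$$
for large $r_0$. Put $\eta=2^{-10Br_0}$. By (6), $\eta/P(U)\le\ell_0(W_0)$ at good times. If the event in the lemma occurs, then $0$ is not good, or the previous occurrence of $U(0)$ is not good, or $0$ is $0$-repeated. By (2), the total probability is at most $4\varepsilon+4\varepsilon+\varepsilon$. ∎

Given $\varepsilon$, take $\eta\le\varepsilon$ as in Lemma 3 applied with $\varepsilon^2$. Call a word $v$ *unclustered* if, given that $v$ ends at $0$, the probability that it also ends in $[-\eta/P(v),0)$ is at most $\varepsilon$. By Markov's inequality, $U(0)$ is unclustered with probability at least $1-\varepsilon$.

For an unclustered $v$, put $\ell=\lfloor\eta/P(v)\rfloor$. Let $\xi_a$ be the indicator that $v$ ends in $((a-1)\ell,a\ell]$. Such an interval contains at most one occurrence of $v$ that has no other occurrence in the preceding $\ell$ steps. Therefore
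$$(1-\varepsilon)\,\ell P(v)\le\mathbb E\,\xi_a\le\ell P(v).\tag{10}$$

Let $\widetilde P(w)$ be the fraction of times $t\in[1,n]$ at which $w$ ends in the two-sided sequence.

**Lemma 4**
*If $j=j_n\to\infty$ and $2^j=o(n)$, then $Z_n=\sum_{v\in\mathcal V_j}|\widetilde P(v)-P(v)|$ satisfies $\mathbb E Z_n\to0$.*

*Proof.* Fix $\varepsilon$, and take $u$ from Lemma 1. Consider the unclustered words $v\in\mathcal V_j$ with $|v|\le j^2$ and $P(v)\ge2^{-j-u}$. For large $j$ their total probability is at least $1-3\varepsilon$.

Put $q=\lfloor n/\ell\rfloor$. Uniformly over these words, $q\to\infty$, $q\ell/n\to1$, $\ell P(v)\to\eta$ and $\ell-j^2\to\infty$. The average $\bar\xi$ of $\xi_1,\dots,\xi_q$ satisfies
$$\operatorname{Var}\bar\xi\le\frac3q+\alpha(\ell-j^2)\to0,\qquad\frac{\widetilde P(v)}{P(v)}\ge\frac{q\ell}n\cdot\frac{\bar\xi}{\ell P(v)}.$$
By (10), $\mathbb E(P(v)-\widetilde P(v))_+\le(\varepsilon+o(1))P(v)$. Both $P$ and $\widetilde P$ have total mass one on $\mathcal V_j$, so
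$$\mathbb E Z_n=2\sum_{v\in\mathcal V_j}\mathbb E\big(P(v)-\widetilde P(v)\big)_+\le8\varepsilon+o(1).\qquad∎$$

We now finish the proof of Theorem 1. Assume $m_n\ge1$ and put $j=\lceil\log\sqrt{nm_n}\rceil$. Then Lemma 4 applies and $m_n2^{-j}\to0$. Let $\tau$ be a suffix-free set of at most $m_n$ words. Words of probability zero almost surely never occur and may be ignored.

A word $w$ with $P(w)>2^{-j}$ ends at $t$ exactly when it is a suffix of $V_j(t)$. These words of $\tau$ thus correspond to disjoint subsets of $\mathcal V_j$. Their contribution to the sum in (i) is at most
$$Z_n+\frac1n\#\{1\le t\le n:|V_j(t)|>t\},$$
where the second term bounds the difference between $\widetilde P$ and $\widehat P$. Its mean tends to zero by (3).

Each remaining word of $\tau$ has a suffix in $\mathcal V_j$, and at most $m_n$ such suffixes arise. These words therefore have total probability at most $m_n2^{-j}$ and total relative frequency at most $m_n2^{-j}+Z_n$. None of the bounds depends on $\tau$, which proves (i).

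For (ii), apply (i) to the suffix-free set $\{wx:w\in\tau,\ x\in\mathcal X\}$, and use
$$P(w)\|\widehat P(\cdot|w)-P(\cdot|w)\|_1\le2\sum_x|\widehat P(wx)-P(wx)|.\qquad∎$$

**Proof of Theorem 2.** Let $Y$ be a past with law $P$, independent of the sample. It suffices to show that $\widehat P(\cdot|\widehat c_n(Y))-P(\cdot|Y)\to0$ in probability. Put
$$j=\lceil\log(nK_n^{-1/2})\rceil,\qquad m_n=nK_n^{-1/4},$$
and let $V$ be the suffix of $Y$ that belongs to $\mathcal V_j$.

If $\widehat c_n(Y)$ is longer than $V$, then $N(V)\ge K_n$ by (1). Since $\mathbb E[N(V)|Y]\le n2^{-j}\le K_n^{1/2}$, this has probability at most $K_n^{-1/2}$. As $m_n2^{-j}\to\infty$, Lemma 1 shows that $P(V)\ge1/m_n$ with probability tending to one. Hence
$$\mathbb P\big[P(\widehat c_n(Y))\ge1/m_n\big]\to1.\tag{11}$$

Fix $\varepsilon>0$, and consider the words $w$ with $P(w)\ge1/m_n$ and $\|\widehat P(\cdot|w)-P(\cdot|w)\|_1>\varepsilon$. Those that have no proper suffix of the same kind form a suffix-free set of at most $m_n$ words. By Theorem 1(ii), its total probability tends to zero in mean. Together with (11), this gives
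$$\widehat P(\cdot|\widehat c_n(Y))-P(\cdot|\widehat c_n(Y))\to0\quad\text{in probability.}$$

It remains to control the bias. Fix $k$. Consider the words of length at most $k$ and of positive probability whose transition law differs from that of their parent. By the ergodic theorem, Pinsker's inequality and $K_n=o(n)$, almost surely all of them are significant for large $n$. In that case either $|\widehat c_n(Y)|\ge k$ or $P(\cdot|\widehat c_n(Y))=P(\cdot|Y_{-k+1}^0)$. Thus
$$\|P(\cdot|\widehat c_n(Y))-P(\cdot|Y)\|_1\le\sup_{l\ge k}\|P(\cdot|Y_{-l+1}^0)-P(\cdot|Y)\|_1.$$
The right side tends to zero almost surely as $k\to\infty$. ∎

**Proof of Theorem 3.** Fix $s$ and $\varepsilon$. The unclustered words $v\in\mathcal X^k$ with $p=P(v)\le2^{-hk/2}$ have total probability at least $1-\varepsilon-o(1)$. All error terms below are uniform over these words.

Let $q=\lfloor s/\eta\rfloor$ and $F=\mathbb E\,\xi_1$. Disregarding the first $2k$ times of each interval changes $(\xi_1,\dots,\xi_q)$ with probability at most $2kqp\to0$. The modified indicators depend on stretches of the process that are at least $k$ apart. Since $q$ is fixed and $\alpha(k)\to0$, the sum $\xi_1+\dots+\xi_q$ is within $o(1)$ of the binomial law with parameters $q$ and $F$, in total variation.

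By (10), $0\le s-qF\le\varepsilon s+\eta+o(1)$. The count in (i) is at least $\xi_1+\dots+\xi_q$ and has mean at most $s$, so the two differ with probability at most $s-qF$. The binomial law is within $qF^2+s-qF$ of the Poisson law with mean $s$. As $\eta\le\varepsilon$, the total error is at most $\varepsilon(3s+2)+o(1)$.

A diagonal argument gives sets $\mathcal T_k$ for which (i) holds for all rational $s$. It then holds for all $s$, since the counts for $s$ and $s'$ differ in mean by at most $|s-s'|+p$.

The unconditional statement in (ii) follows by taking the probability of a zero count. For the conditional statement, stationarity gives
$$\mathbb P[T(v)=t]=p\;\mathbb P[T(v)\ge t\mid v\text{ ends at }0].$$
The last factor is non-increasing in $t$. Sum the identity over $s/p<t\le(s+d)/p$, and over $(s-d)/p<t\le s/p$, where $0<d<s$. This shows that every limit point of $\mathbb P[pT(v)>s\mid v\text{ ends at }0]$ lies between
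$$\frac{e^{-s}-e^{-s-d}}d\quad\text{and}\quad\frac{e^{-s+d}-e^{-s}}d.$$
Now let $d\to0$. ∎

**Proof of Theorem 4.** We use the following facts from Shields (1996, Section I.9 and Chapter IV).

- The B-processes form a complete metric space under $\bar d$.
- Finite-dimensional distributions and the entropy rate are $\bar d$-continuous on ergodic processes.
- A Markov chain of finite order with strictly positive transition probabilities is a B-process.
- A B-process $P$ is finitely determined: if ergodic processes $Q_b$ converge to $P$ in finite-dimensional distributions and $\liminf h(Q_b)\ge h(P)$, then $\bar d(Q_b,P)\to0$.

**Lemma 5**
*Let the sample come from a binary Markov chain $Q$ of order $L$ with strictly positive transition probabilities. Then $\widehat P(\cdot|\widehat c_n(y))\to Q(\cdot|y)$ in probability, for every fixed past $y$.*

*Proof.* Put $w_l=y_{-l+1}^0$. All one-step conditional probabilities of $Q$, forward and backward, lie in some interval $[c,1-c]$ with $c>0$. Let $l^*=O(\log n)$ be the first $l$ with $nQ(w_l)\le K_n^{1/2}$. By (1) and Markov's inequality, $|\widehat c_n(y)|\le l^*$ with probability tending to one.

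Consider the indicators that a word $u$ ends at $0$ and at $t$. Their covariance is at most $Q(u)(1-c)^t$ for $1\le t\le|u|$. For $t>|u|$ it is at most $CQ(u)\lambda^{t-|u|}$, with constants $C$ and $\lambda<1$ depending only on $Q$. The number of occurrences of $u$ thus has variance $O(nQ(u))$, uniformly in $u$.

Apply Chebyshev's inequality to the words $w_lx$ with $l\le l^*$. The resulting bounds are dominated by a geometric series with sum $O(K_n^{-1/2})$. Hence
$$\max_{l\le l^*}\|\widehat P(\cdot|w_l)-Q(\cdot|w_l)\|_1\to0\quad\text{in probability.}$$
The bias argument in the proof of Theorem 2, with $k=L$, completes the proof. ∎

For an integer $J\ge2$, let $\mathcal O_J$ be the set of stationary laws under which
$$\mathbb P\big[\widehat P(1|\widehat c_n(Y))>1-1/J\big]>1-1/J\quad\text{for some }n\ge J.\tag{12}$$
Here the sample and $Y$ are drawn independently from the law in question. For fixed $n$, the probability is a polynomial in the $n$-dimensional marginal. So $\mathcal O_J$ is open. We show that every B-process $P$ is a $\bar d$-limit of B-processes in $\mathcal O_J$.

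Take a large integer $b$, and put $L=2b^2$. For $a=1,\dots,2J$, modify a realization of $P$ as follows. Cut time into blocks of length $b^2$, with an independent uniform phase. In each block, set every $b$th symbol to $0$, and then overwrite the beginning of the block by $01^{b+a}0$. The resulting law $P^a$ is ergodic, and $\bar d(P^a,P)\to0$ as $b\to\infty$.

Let $\mathcal S_a$ be the set of words of length $L$ that have positive probability under $P^a$. Each of them contains $01^{b+a}0$, and none contains $01^{b+a'}0$ with $a'\ne a$. The sets $\mathcal S_a$ are therefore disjoint.

Define a Markov chain $Q^a$ of order $L$ by
$$Q^a(1|w)=\begin{cases}(1-\delta)P^a(1|w)+\delta/2,&w\in\mathcal S_a,\\ 1-1/(2J),&w\notin\mathcal S_a.\end{cases}$$
For $\delta=0$, the set $\mathcal S_a$ is closed, irreducible and accessible from every state. The stationary law is then unique, and it is the Markov approximation of $P^a$ of order $L$. Its entropy rate is at least $h(P^a)$. By continuity we can choose $\delta>0$ so small that, for every $a$:

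- the $(L+1)$-dimensional marginal of $Q^a$ is within $1/b$ of that of $P^a$ in total variation;
- $h(Q^a)\ge h(P^a)-1/b$;
- $Q^a(\mathcal S_a)\ge1-1/(2J)$.

Let $\bar Q$ be the uniform mixture of the $Q^a$. Draw the sample and $Y$ independently from $\bar Q$, and let $a$ be the component of the sample. With probability at least $(1-1/(2J))^2>1-1/J$, the last $L$ symbols of $Y$ form a word outside $\mathcal S_a$. On this event, Lemma 5 gives $\widehat P(1|\widehat c_n(Y))\to1-1/(2J)$ in probability. Thus $\bar Q$ satisfies (12) for some $n\ge\max(J,L)$.

Let $Q_b$ be the Markov approximation of $\bar Q$ of order $n$. Its transition probabilities are strictly positive, so it is a B-process. It has the same $(n+1)$-dimensional marginal as $\bar Q$, so it belongs to $\mathcal O_J$. Moreover $h(Q_b)\ge h(\bar Q)\ge\min_ah(Q^a)$. As $b\to\infty$, the laws $Q_b$ therefore converge to $P$ in finite-dimensional distributions, with $\liminf h(Q_b)\ge h(P)$. Hence $\bar d(Q_b,P)\to0$.

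By Baire's theorem, the B-processes in $\bigcap_J\mathcal O_J$ form a dense $G_\delta$ set. For each of them, $\widehat P(1|\widehat c_n(Y))\to1$ in probability along a subsequence. Along that subsequence,
$$\mathbb E[L_n]\to2\,\mathbb E[P(0|Y)]=2\,\mathbb P[X_0=0].$$
The last assertion follows by choosing such a process close to an i.i.d. sequence with $\mathbb P[X_0=0]$ near one. ∎
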